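# On the largest mixing-up effect in the Hermitian and skew-Hermitian splitting iteration for singular convection-diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For centered discretizations of periodic convection-diffusion equations with $m$ points per direction, the known semi-convergence bound for the Hermitian and skew-Hermitian splitting (HSS) iteration ignores the convection and guarantees that the error is halved in $O(m)$ steps. We determine how far convection can improve on this bound. Let $m$ be even, let the diffusion coefficients be bounded above and away from zero, and measure the error in the weighted norm in which HSS contracts. We minimize the number of steps over the iteration parameter and over all discretely divergence-free nearest-neighbour flows of mesh Reynolds number at most $R$. Up to constant factors, the minimum is $m$ in one dimension, $1+m[(1+mR)(1+R)]^{-1/3}$ in two dimensions, and $1+m(1+mR)^{-1/2}$ in each higher dimension. The flows attaining these orders are explicit and depend on $m$ and $R$. In dimension at least two, a mesh-independent step count is therefore possible exactly when $R$ is at least of order $m$. Constant flows need order $m$ steps at every strength. For constant diffusion and flows with a translation symmetry, we also determine the best asymptotic semi-convergence rate up to a logarithm in dimension at least three.

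**Keywords** Singular linear system · Hermitian and skew-Hermitian splitting · Semi-convergence · Mixing-up effect · Convection-diffusion equation · Lower bound

**Mathematics Subject Classification** 65F10 · 65N22

## 1 Introduction

Centered differences with stepsize $h=1/m$, applied to

$$-\operatorname{div}(c\operatorname{grad}u)+v\cdot\operatorname{grad}u=f,\qquad \operatorname{div}v=0, \tag{1.1}$$

on the $d$-dimensional unit cube with periodic boundary conditions, produce a singular and positive semidefinite linear system

$$Au=\mathbf b,\qquad A=H+S. \tag{1.2}$$

The Hermitian part $H$ represents the diffusion and the skew-Hermitian part $S$ the convection. We study the following method of Bai, Golub and Ng [2] for consistent systems (1.2).

**The HSS Iteration Method.** Fix $\alpha>0$ and a vector $u^{(0)}$. For $k=0,1,2,\ldots$, solve

$$\begin{cases}(\alpha I+H)u^{(k+\frac12)}=(\alpha I-S)u^{(k)}+\mathbf b,\\ (\alpha I+S)u^{(k+1)}=(\alpha I-H)u^{(k+\frac12)}+\mathbf b.\end{cases}$$

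Bai [1] proved that this iteration is semi-convergent when $\operatorname{null}(A)=\operatorname{null}(H)$, and bounded its semi-convergence factor through the extreme nonzero eigenvalues of $H$. For (1.2), with the best $\alpha$, the bound guarantees that the error is halved in $O(m)$ steps. It is exact for constant coefficients [1, Sect. 6].

The bound does not involve $S$. As Bai points out, it may be pessimistic because of the *mixing-up effect* of Bertaccini, Golub, Serra Capizzano and Tablino Possio [3]: the skew-Hermitian half-step can move the error into components that the Hermitian half-step damps well. Yet in the variable-coefficient experiments of [1, Tables 2–4] the number of HSS steps stays between $2.7m$ and $3.2m$ while the convection varies over five orders of magnitude. This raises the question of how large the effect can be for matrices of the form (1.2).

In this paper we answer the question for even $m$ and for diffusion coefficients bounded above and away from zero. We allow every discretely divergence-free nearest-neighbour flow whose mesh Reynolds number is at most $R$, and every $\alpha>0$. The smallest number of steps that halves every error, in the norm $\|(\alpha I+S)\,\cdot\|_2$ used in [2], has the following order (Theorem 6.1).

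| | $R\le 1/m$ | $1/m\le R\le1$ | $1\le R\le m$ | $R\ge m$ |
|---|---|---|---|---|
| $d=1$ | $m$ | $m$ | $m$ | $m$ |
| $d=2$ | $m$ | $m^{2/3}R^{-1/3}$ | $(m/R)^{2/3}$ | $1$ |
| $d\ge3$ | $m$ | $(m/R)^{1/2}$ | $(m/R)^{1/2}$ | $1$ |

The constant flows used in [1] give no gain in order, whatever their strength (Theorem 3.3). However, if the two-dimensional flow of [1] is switched off on every second grid line and $R\ge m$, then HSS with $\alpha=1$ has a semi-convergence factor bounded away from one on all these meshes (Theorem 5.2).

Related questions have been studied for diffusions and Markov chains. Constantin et al. [7] characterized the steady flows that enhance relaxation. Bruè, Coti Zelati and Marconi [4] bounded the enhancement for a fixed planar flow, with constants depending on the flow. Chatterjee [5] showed that for translation-invariant nearest-neighbour walks on the $m\times m$ torus, the smallest nonzero singular value of the generator is $O(m^{-4/3})$, and that certain irrational drift directions attain this order.

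These results do not give the table. Our flows vary in space and with the mesh, and for large $R$ the matrix $-A$ is in general not a Markov generator. In the plane, this convection-dominated range obeys a different law. Moreover, a large singular value does not make HSS fast: Chatterjee's walks have constant flows, so HSS needs order $m$ steps for them.

## 2 Notations and concepts

Throughout, $m\ge4$ is even, $\Omega=(\mathbf Z/m\mathbf Z)^d$, and $n=m^d$. Vectors in $\mathbf C^n$ are functions on $\Omega$, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. A function on $\Omega$ also denotes the diagonal matrix that it defines. With $e_j$ the coordinate steps, put

$$(\nabla_ju)(x)=u(x+e_j)-u(x),\qquad (D_ju)(x)=u(x+e_j)-u(x-e_j).$$

We write $\|\nabla u\|^2=\sum_j\|\nabla_ju\|^2$, and $\nabla^*g=\sum_j\nabla_j^*g_j$ for $g=(g_1,\ldots,g_d)$. The diffusion matrix is

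$$H=\sum_{j=1}^d\nabla_j^*c_j\nabla_j,\qquad 0<c_-\le c_j(x)\le c_+ . \tag{2.3}$$

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $c_-$ and $c_+$. Since $c_-\nabla^*\nabla\le H$,

$$\nabla^*g=H^{1/2}g'\quad\text{for some } g' \text{ with } \|g'\|\lesssim\|g\|. \tag{2.4}$$

A *flow* is a real skew-symmetric matrix $S$ such that $S\mathbf 1=0$, and $S_{xy}=0$ unless $x$ and $y$ are neighbours. For $R\ge0$, let $\mathcal F(R)$ be the set of flows with $|S_{xy}|\le R$ for all $x,y$. A flow $\sum_jr_jD_j$ with real numbers $r_j$ is called *constant*.

For (1.1), scaled by $h^2$, the entry $S_{x,x+e_j}$ is $h/2$ times the mean of $v_j$ over the cell face between the two nodes. Thus $|v_j|\le\gamma$ gives $R=\gamma h/2$, the mesh Reynolds number of [1].

The Fourier vectors are $F_\omega(x)=n^{-1/2}e^{2\pi\imath\,\omega\cdot x/m}$, with $\omega\in\mathbf Z^d$ taken modulo $m$. Let $|\omega|$ be the least maximum norm of a representative. Then

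$$D_jF_\omega=2\imath\sin(2\pi\omega_j/m)F_\omega,\qquad \|\nabla F_\omega\|\asymp|\omega|/m .$$

Hence the part $u_{\ge\rho}$ of a vector $u$ with frequencies $|\omega|\ge\rho>0$ satisfies

$$\|u_{\ge\rho}\|\lesssim (m/\rho)\|\nabla u\|. \tag{2.5}$$

Let

$$G=(\alpha I-H)(\alpha I+H)^{-1},\qquad Q=(\alpha I-S)(\alpha I+S)^{-1},\qquad L=GQ .$$

The matrix $Q$ is unitary, $\|L\|\le1$, and the HSS iteration matrix is $T=(\alpha I+S)^{-1}L(\alpha I+S)$. We have $\operatorname{null}(A)=\operatorname{null}(H)=\operatorname{span}\{\mathbf 1\}$, and $X=\mathbf 1^\perp$ is invariant under all these matrices. The semi-convergence factor $\vartheta(T)$ is the spectral radius of $T|_X$.

We define the *step counts*

$$N(A,\alpha)=\min\{k:\|L^k|_X\|\le\tfrac12\},\qquad N_2(A,\alpha)=\min\{k:\|T^k|_X\|\le\tfrac12\},$$

and put $\underline N=\min\{N,N_2\}\ge1$. The first count refers to the error norm $\|(\alpha I+S)\,\cdot\|$ and the second to the Euclidean norm. Clearly,

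$$\vartheta(T)\le2^{-1/N},\qquad \|T^k|_X\|\le(1+\|S\|/\alpha)\,2^{-\lfloor k/N\rfloor}. \tag{2.6}$$

The extreme nonzero eigenvalues of $H$ have orders $m^{-2}$ and $1$. If $\alpha_\star$ is their geometric mean, the estimate $\|L|_X\|\le\|G|_X\|$ underlying [1, Theorem 4.1] gives

$$N(A,\alpha_\star)\lesssim m\quad\text{for every flow}. \tag{2.7}$$

Finally, the orders in the table are those of

$$\Phi_1=m,\qquad \Phi_2=1+\frac{m}{[(1+mR)(1+R)]^{1/3}},\qquad \Phi_d=1+\frac m{(1+mR)^{1/2}}\quad(d\ge3).$$

## 3 Lower bounds for the HSS iteration method

We begin by estimating how long an approximate eigenvector of $L$ survives. Put

$$E=(I-G^2)^{1/2}=2\sqrt\alpha\,H^{1/2}(\alpha I+H)^{-1}.$$

**Lemma 3.1** *If $|\zeta|=1$ and $L\xi-\zeta\xi=f+Eg$, then for every $k\ge1$,*

$$\|L^k\xi-\zeta^k\xi\|\le k\|f\|+\sqrt k\,\|g\|. \tag{3.8}$$

*If, in addition, $\xi=(\alpha I+S)u$ with $u\in X$ and $\|u\|=1$, then*

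$$\underline N\left(\frac{\|f\|}\alpha+\frac{\|g\|^2}{\alpha^2}\right)\ge\frac1{16}. \tag{3.9}$$

*Proof* We have $L^k\xi-\zeta^k\xi=\sum_{j<k}\zeta^{k-1-j}L^j(f+Eg)$. Since $E^2=I-LL^*$,

$$\sum_{j<k}L^jE^2(L^*)^j=I-L^k(L^*)^k\le I .$$

So the block row $(E,LE,\ldots,L^{k-1}E)$ has norm at most one, and (3.8) follows.

Next, $\|(\alpha I+S)y\|\ge\alpha\|y\|$ for all $y$, and $L^k\xi-\zeta^k\xi=(\alpha I+S)(T^ku-\zeta^ku)$. Hence the left side of (3.8) is at least $\alpha/2$ both for $k=N$ and for $k=N_2$. One of the two terms on the right is then at least $\alpha/4$, which gives (3.9). □

The next lemma eliminates the iteration parameter.

**Lemma 3.2** *For every flow $S$ and every $\alpha>0$ the following statements hold.*

(a) *$\underline N\gtrsim1/\alpha$.*

(b) *If $u\in X$, $\|u\|=1$ and $Su=f+\nabla^*g$, then*

$$\underline N\gtrsim\delta^{-1/2},\qquad\text{where}\quad\delta=\|f\|+\|g\|^2+\|\nabla u\|^2 .$$

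*Proof* Let $z(x)=n^{-1/2}(-1)^{x_1+\cdots+x_d}$. Since $m$ is even, $z$ is a well-defined unit vector in $X$. All neighbours of $x$ carry the value $-z(x)$, so $S\mathbf 1=0$ implies $Sz=0$. Also $z=-\frac12\nabla_1^*z$, so (2.4) gives $z=H^{1/2}z'$ with $\|z'\|\lesssim1$. Thus

$$(L+I)(\alpha I+S)z=2\alpha^2(\alpha I+H)^{-1}z=\alpha^{3/2}Ez',$$

and (3.9) with $\zeta=-1$ proves (a).

For (b), take $g'$ from (2.4). Then

$$(L-I)(\alpha I+S)u=-2\alpha(\alpha I+H)^{-1}Au=-2\alpha(\alpha I+H)^{-1}f-\sqrt\alpha\,E(H^{1/2}u+g').$$

By (3.9), $\underline N\gtrsim\alpha/\delta$. Multiplying this by the bound in (a) completes the proof. □

The first application covers all the convection-diffusion examples of [1] on even grids.

**Theorem 3.3** *Let $H$ be any matrix (2.3) and $S$ any constant flow. Then $\underline N\gtrsim m$ for every $\alpha>0$.*

*Proof* The vector $u=F_{e_1}\in X$ is an eigenvector of $S$. So $Qu=\zeta u$ with $|\zeta|=1$, and $u^*T^ku=u^*L^ku$. Furthermore,

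$$Lu-\zeta u=\zeta(G-I)u=-\zeta\alpha^{-1/2}EH^{1/2}u,\qquad \|H^{1/2}u\|\lesssim 1/m .$$

By (3.8), $|u^*L^ku-\zeta^k|\lesssim m^{-1}\sqrt{k/\alpha}$. For $k=\underline N$ the left side is at least $1/2$. Hence $\underline N\gtrsim\alpha m^2$, and Lemma 3.2(a) gives $\underline N^2\gtrsim m^2$. □

For a general planar flow we need a vector that varies slowly and is almost constant along the flow. We obtain it from the theorem of Yang and Yau [12], which extends an inequality of Hersch for the sphere:

*On a closed orientable surface of genus $p$ with a smooth Riemannian metric, the first nonzero Laplace eigenvalue times the area is at most $8\pi(p+1)$.*

Conformal arguments have also been used to bound eigenvalues of planar graphs [10]. In the next two lemmas, norms of functions on $\mathbf T=(\mathbf R/m\mathbf Z)^2$ are $L^2$ norms.

**Lemma 3.4** *Let $v$ be a measurable real vector field on $\mathbf T$ with $|v|\le V$, where $V>0$, and let $t\ge1$. There is a real $\varphi\in W^{1,2}(\mathbf T)$ with mean zero and $\|\varphi\|=1$ such that*

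$$\|\operatorname{grad}\varphi\|^2+\frac{t^2}{V^2}\|v\cdot\operatorname{grad}\varphi\|^2\le\frac{16\pi\sqrt{1+t^2}}{m^2}.$$

*Proof* First let $v$ be smooth. Put $\Sigma=I+(t/V)^2vv^T$, and give $\mathbf T$ the metric with matrix $(\det\Sigma)^{1/2}\Sigma^{-1}$. This matrix has determinant one. So the area element is Lebesgue measure, the area is $m^2$, and the Dirichlet integral is

$$\int_{\mathbf T}(\det\Sigma)^{-1/2}\,(\operatorname{grad}\varphi)^T\Sigma\operatorname{grad}\varphi .$$

As $\det\Sigma\le1+t^2$, the Yang–Yau theorem with $p=1$ shows that a normalized first eigenfunction has the required properties.

In general, choose smooth fields $v_i\to v$ almost everywhere with $|v_i|\le V$. The corresponding $\varphi_i$ are bounded in $W^{1,2}$. A subsequence converges to some $\varphi$, weakly in $W^{1,2}$ and strongly in $L^2$. Then $v_i\cdot\operatorname{grad}\varphi_i$ converges weakly in $L^2$ to $v\cdot\operatorname{grad}\varphi$, and the inequality passes to the limit. □

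**Lemma 3.5** *Let $d=2$, $R>0$, $S\in\mathcal F(R)$ and $1\le t\le m$. If $m$ exceeds an absolute constant, there is a unit vector $u\in X$ with $Su=f+\nabla^*g$ and*

$$\|f\|\lesssim\frac R{m\sqrt t},\qquad \|g\|^2\lesssim\frac{R^2t}{m^2},\qquad\|\nabla u\|^2\lesssim\frac t{m^2}.$$

*Proof* Let $C_x\subset\mathbf T$ be the unit square centered at $x\in\Omega$. We use the lowest-order Raviart–Thomas field $v$ associated with $S$. On $C_x$, its component $v_j$ is affine in the $j$-th coordinate and independent of the other, and its outward normal component on the side shared with $C_y$ is $2S_{xy}$. Then $|v|\le3R$, and $\operatorname{div}v=2\sum_yS_{xy}=0$ on $C_x$.

Take $\varphi$ from Lemma 3.4 with $V=3R$. Let $u(x)$ be its mean over $C_x$, and $\varphi_{xy}$ its mean over the common side of $C_x$ and $C_y$. Then $u\in X$. Integration in the normal direction and Poincaré's inequality on the squares give

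$$|u(x)-\varphi_{xy}|\le\|\operatorname{grad}\varphi\|_{L^2(C_x)},\qquad \|u\|^2\ge1-\pi^{-2}\|\operatorname{grad}\varphi\|^2. \tag{3.10}$$

Define

$$f(x)=\int_{C_x}v\cdot\operatorname{grad}\varphi=2\sum_yS_{xy}\varphi_{xy},\qquad J_{xy}=S_{xy}\big(u(x)+u(y)-2\varphi_{xy}\big).$$

Since $S\mathbf 1=0$, we have $(Su)(x)=f(x)+\sum_yJ_{xy}$. Since $J_{yx}=-J_{xy}$, this reads $Su=f+\nabla^*g$ with $g_j(x)=-J_{x,x+e_j}$. The Cauchy–Schwarz inequality and (3.10) yield

$$\|f\|\le\|v\cdot\operatorname{grad}\varphi\|,\qquad\|g\|\lesssim R\|\operatorname{grad}\varphi\|,\qquad\|\nabla u\|\lesssim\|\operatorname{grad}\varphi\| .$$

By Lemma 3.4, $\|\operatorname{grad}\varphi\|^2\lesssim t/m^2$ and $\|v\cdot\operatorname{grad}\varphi\|\lesssim R/(m\sqrt t)$. For large $m$, (3.10) gives $\|u\|\ge1/2$, and it remains to normalize $u$. □

**Theorem 3.6** *For every $H$ in (2.3), every $S\in\mathcal F(R)$ and every $\alpha>0$, we have $\underline N\gtrsim\Phi_d$.*

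*Proof* If $d=1$, the condition $S\mathbf 1=0$ makes $S$ constant, and Theorem 3.3 applies.

If $d\ge3$, take $u=F_{e_1}$. From $(Su)(x)=\sum_yS_{xy}(u(y)-u(x))$ we get $\|Su\|\lesssim R/m$. Lemma 3.2(b) applies with $g=0$ and $\delta\lesssim(1+mR)/m^2$. Together with $\underline N\ge1$, this is the assertion.

Let $d=2$. If $m$ is bounded or $R\ge m$, then $\Phi_2\lesssim1$ and there is nothing to prove. The case $R<1/m$ follows from the case $R=1/m$. For $1/m\le R\le m$, put

$$\nu=\max\{1,R\},\qquad t=(mR/\nu^2)^{2/3}\in[1,m].$$

Lemma 3.5 provides a vector for Lemma 3.2(b) with

$$\delta\lesssim\frac R{m\sqrt t}+\frac{\nu^2t}{m^2}=\frac{2(mR\nu)^{2/3}}{m^2}\asymp\Phi_2^{-2}.\qquad\square$$

Since $T$ need not be normal, a lower bound on the step count does not bound $\vartheta(T)$ from below. A trace argument does so when the flow has a symmetry. It uses exponential weights in the manner of Combes and Thomas [6].

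**Theorem 3.7** *Let all $c_j(x)$ equal one constant $c$, and let $S\in\mathcal F(R)$ commute with a nontrivial translation of $\Omega$. Then, for every $\alpha>0$,*

$$1-\vartheta(T)\lesssim\sqrt{\frac{R\log m}m}+\frac{\log m}m .$$

*Proof* Write $\vartheta=\vartheta(T)$. The vector $z$ in the proof of Lemma 3.2 is now an eigenvector of $T$, with eigenvalue $(\alpha-4dc)/(\alpha+4dc)$. Hence $1-\vartheta\lesssim\alpha$.

Every nontrivial subgroup of $\mathbf Z/m\mathbf Z$ has an element at distance at least $m/3$ from zero. So some power $U$ of the given translation moves every node by a graph distance of at least $m/3$. As $U$ is unitary, fixes $\mathbf 1$ and commutes with $L$,

$$|\operatorname{tr}(UL^k)-1|\le n\vartheta^k. \tag{3.11}$$

Put $\mu=6\log(4n)/m$. We may assume $\mu\le1$, since otherwise $m$ is bounded. Fix $x\in\Omega$ and let $W=\operatorname{diag}(e^{\mu\operatorname{dist}(y,x)})_{y\in\Omega}$. The Hermitian part of $WSW^{-1}$ has norm $O(R\mu)$, and that of $WHW^{-1}$ differs from $H$ by a matrix of norm $O(\mu^2)$. Both are therefore at least $-\delta I$ for some $\delta\asymp R\mu+\mu^2$ independent of $x$.

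We claim that $1-\vartheta\le16\delta/\alpha$. We may assume $\delta\le\alpha/8$. If the Hermitian part of a matrix $Y$ is at least $-\delta I$, then for all $u$,

$$\|(\alpha I-Y)u\|^2\le\|(\alpha I+Y)u\|^2+4\alpha\delta\|u\|^2,\qquad \|(\alpha I+Y)u\|\ge(\alpha-\delta)\|u\| .$$

Hence $\|(\alpha I-Y)(\alpha I+Y)^{-1}\|\le\frac{\alpha+\delta}{\alpha-\delta}\le e^{4\delta/\alpha}$. It follows that $\|WLW^{-1}\|\le e^{8\delta/\alpha}$ and

$$|(L^k)_{yx}|\le\exp\big(8k\delta/\alpha-\mu\operatorname{dist}(y,x)\big).$$

For $k=\lfloor\alpha\log(4n)/(8\delta)\rfloor\ge1$ this gives $|\operatorname{tr}(UL^k)|\le1/4$. By (3.11), $\vartheta^k\ge1/(4n)$. Thus $1-\vartheta\le\log(4n)/k\le16\delta/\alpha$, as claimed.

Multiplying the two bounds on $1-\vartheta$ gives $(1-\vartheta)^2\lesssim\delta$. □

## 4 A criterion for fast semi-convergence

This section reduces upper bounds on $N$ to the construction of test vectors. Let $0<\alpha\le1$ and $0<\varepsilon\le1$. We call a unit vector $p\in X$ *$\varepsilon$-slow* if

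$$\|\nabla p\|\le\varepsilon\alpha \tag{4.12}$$

and there are real numbers $a,b$ with $a^2+b^2=1$ such that $B=bS-\imath a\alpha I$ satisfies

$$|p^*B\phi|\le\varepsilon\,\mathcal N(\phi)\qquad\text{for all }\phi\in\mathbf C^n, \tag{4.13}$$

where

$$\mathcal N(\phi)=\alpha^2\|\phi\|+\alpha\|\nabla\phi\|+\alpha\|S\phi\|+|a|\,\|\nabla S\phi\| .$$

The constant in the next theorem does not depend on $\|S\|$, which allows us to treat dominant convection. The first half of the proof is a discrete form of the weighted argument of Helffer and Sjöstrand [9] and Wei [11] for semigroups.

**Theorem 4.1** *Let $S$ be a flow, $0<\alpha\le1$ and $0<\varepsilon\le1$. If there is no $\varepsilon$-slow vector, then $N(A,\alpha)\lesssim1/(\varepsilon^2\alpha)$.*

*Proof* Since $\vartheta(T)<1$, we can define $\eta>0$ by

$$\eta\alpha=\min\{\|L\xi-\zeta\xi\|:\ \xi\in X,\ \|\xi\|=1,\ |\zeta|=1\}.$$

Let $\xi\in X$, $k\ge2$ and $w_j=\sin(\pi j/k)$. Since $w_0=w_k=0$,

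$$(\zeta I-L)\sum_{j=0}^kw_j\zeta^{-j}L^j\xi=\sum_{j=1}^k(w_j-w_{j-1})\zeta^{1-j}L^j\xi .$$

Average the squared norms over $|\zeta|=1$, and use $\|L^k\xi\|\le\|L^j\xi\|\le\|\xi\|$. As $\sum w_j^2=k/2$ and $\sum(w_j-w_{j-1})^2\le\pi^2/(2k)$, we obtain $\eta\alpha\|L^k\xi\|\le(\pi/k)\|\xi\|$. Hence $N\le\lceil2\pi/(\eta\alpha)\rceil$.

It remains to produce an $\varepsilon$-slow vector when $\eta/\varepsilon^2$ is below a sufficiently small constant. Let $\xi$ and $\zeta$ attain the minimum, and set

$$f=L\xi-\zeta\xi,\qquad p=\alpha(\alpha I+H)^{-1}Q\xi\in X,\qquad q=Hp/\alpha .$$

Then $Q\xi=p+q$ and $L\xi=p-q$, so

$$4p^*Hp/\alpha=1-\|L\xi\|^2\le2\|f\|=2\eta\alpha .$$

Consequently,

$$\|\nabla p\|\lesssim\sqrt\eta\,\alpha,\qquad |\psi^*q|\lesssim\sqrt\eta\,\|\nabla\psi\|\quad\text{for all }\psi. \tag{4.14}$$

In particular $\|q\|\lesssim\sqrt\eta$, and so $\|p\|\ge1/2$.

From $(\alpha I+S)Q\xi=(\alpha I-S)\xi$ we get

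$$\zeta(\alpha I+S)(p+q)=(\alpha I-S)(p-q-f).$$

Write $\zeta=e^{-2\imath t}$, $a=\sin t$ and $b=\cos t$. After multiplication by $e^{\imath t}/2$, the last identity becomes

$$Bp=(\imath aS-b\alpha I)q-\tfrac12e^{\imath t}(\alpha I-S)f .$$

Since $B$ and $S$ are skew-Hermitian, (4.14) gives

$$|p^*B\phi|\lesssim\sqrt\eta\,\big(|a|\|\nabla S\phi\|+\alpha\|\nabla\phi\|\big)+\eta\alpha\big(\alpha\|\phi\|+\|S\phi\|\big)\le\sqrt\eta\,\mathcal N(\phi).$$

Thus $p/\|p\|$ is $\varepsilon$-slow. □

## 5 Several examples

We now construct flows that attain the bound of Theorem 3.6. In each proof we assume that $p$ is $\varepsilon$-slow, and reach a contradiction once $\varepsilon$ is below a constant depending only on $d$, $c_-$ and $c_+$. Theorem 4.1 then gives $N\lesssim1/\alpha$.

In dimension at least three we use disjoint straight pipes in all coordinate directions. This is the geometry of the Mikado flows of Daneri and Székelyhidi [8].

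**Theorem 5.1** *Let $d\ge3$ and $R\ge0$. There is a flow $S\in\mathcal F(R)$, of period $m/2$ in each coordinate, such that for every $H$ in (2.3) some $\alpha>0$ gives $N(H+S,\alpha)\lesssim\Phi_d$.*

*Proof* If $R<1/m$, take $S=0$ and use (2.7). Otherwise put

$$\alpha=\min\{1,\sqrt{R/m}\},\qquad w=\lceil1/\alpha\rceil,\qquad \ell=3(d+1)w,$$

so that $w\asymp1/\alpha\asymp\Phi_d$. If $m<2\ell$, then $m\lesssim\Phi_d$ and $S=0$ suffices again.

Assume $m\ge2\ell$. Partition $\mathbf Z/m\mathbf Z$, with period $m/2$, into intervals of lengths between $\ell$ and $2\ell$. In each interval, divide the first $\ell$ points into runs of $3w$ points, numbered $0,\ldots,d$. On every run numbered $j$, let $\chi_j$ take the successive values

$$\tfrac1w,\tfrac2w,\ldots,1,\ \underbrace{1,\ldots,1}_{w},\ 1,\ldots,\tfrac2w,\tfrac1w,$$

and let $\chi_j=0$ elsewhere. Define

$$\beta_j(x)=\prod_{1\le i\le d,\ i\ne j}\chi_j(x_i)\quad(0\le j\le d),\qquad S=R\sum_{j=1}^d\beta_jD_j .$$

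For $j\ge1$, $\beta_j$ commutes with $D_j$. Hence $S\in\mathcal F(R)$. Since $d\ge3$, any two of the products share a coordinate, and therefore $\beta_i\beta_j=0$ for $i\ne j$.

For all $u$ and $j$ we have

$$\|\nabla(\beta_ju)\|\lesssim\|\nabla u\|+\alpha\|u\|,\qquad \|u\|\lesssim\|\beta_ju\|+\alpha^{-1}\|\nabla u\|. \tag{5.15}$$

The first estimate is the product rule. For the second, consider the boxes of the product partition. Each has sides $O(w)$, and $\beta_j=1$ on at least a fixed proportion of it. The discrete Poincaré inequality on each box gives the estimate.

First take $\phi=\alpha^{-2}\beta_0^2p$ in (4.13). Then $S\phi=0$ and $\mathcal N(\phi)\lesssim1$, so $|a|\,\|\beta_0p\|^2\lesssim\varepsilon\alpha$. By (4.12) and (5.15), $\|\beta_0p\|\gtrsim1$ for small $\varepsilon$. Hence

$$|a|\lesssim\varepsilon\alpha,\qquad|b|\ge\tfrac12 .$$

Next let $1\le j\le d$, let $D_j^\dagger$ be the Moore–Penrose inverse of $D_j$, and put $\Pi_j=D_jD_j^\dagger$. Both matrices commute with $\beta_j$ and with all $\nabla_i$, and $\|D_j^\dagger\|\lesssim m$. Take $\phi=R^{-1}\beta_jD_j^\dagger p$. Since $m/R\le\alpha^{-2}$,

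$$S\phi=\beta_j^2\Pi_jp,\qquad\|\phi\|\lesssim\alpha^{-2},\qquad\|\nabla\phi\|\lesssim\alpha^{-1},\qquad\mathcal N(\phi)\lesssim1 .$$

Now (4.13) gives

$$\|\beta_j\Pi_jp\|^2=p^*S\phi\lesssim\varepsilon+|a|\alpha\|\phi\|\lesssim\varepsilon .$$

By (4.12) and (5.15), $\|\Pi_jp\|^2\lesssim\varepsilon$.

A nonconstant Fourier vector annihilated by every $\Pi_j$ has $|\omega|=m/2$. So (2.5) yields

$$1=\|p\|^2\le\sum_j\|\Pi_jp\|^2+O(\varepsilon^2)\lesssim\varepsilon,$$

a contradiction. □

In the plane, pipes in different directions would meet. We use instead a shear flow whose streamlines wind many times around the torus. For $R>1$ we also confine it to every second grid line.

Let $P_0,P_1,P_2,P_3$ be the indicator functions of the nodes with parities (even, even), (odd, even), (even, odd) and (odd, odd), respectively. Then $P_jD_j=D_jP_0$ and $P_0D_j=D_jP_j$ for $j=1,2$. For real functions $V_1,V_2$ define

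$$S^\flat=\frac14\sum_{j=1}^2(V_jD_j+D_jV_j),\qquad S^\sharp=\sum_{j=1}^2(P_jV_jD_j+P_0D_jV_j). \tag{5.16}$$

Both matrices belong to $\mathcal F(R)$ if $|V_j|\le R$ and $(D_1V_1+D_2V_2)\mathbf 1=0$. For $V_1=V_2=R$, the matrix $S^\sharp$ is the flow $R(D_1+D_2)$ of [1, Sect. 7] with the odd grid lines switched off.

**Theorem 5.2** *Let $d=2$ and $R\ge0$. There is a flow $S\in\mathcal F(R)$ such that for every $H$ in (2.3) some $\alpha>0$ gives $N(H+S,\alpha)\lesssim\Phi_2$. For $R\ge m$ one may take $\alpha=1$ and $S=S^\sharp$ with $V_1=V_2=R$.*

*Proof* Let $M_0\ge4$ be an absolute integer constant, fixed in Step 2. We distinguish three cases.

*Case (i)* $R>m/M_0^3$. Take $S=S^\sharp$ with $V_1=V_2=R$, and put $\alpha=1$ and $M=1$.

*Case (ii)* $M_0^3/m\le R\le m/M_0^3$. Put

$$\nu=\max\{1,R\},\qquad\alpha=(R\nu/m^2)^{1/3},\qquad M=\lfloor(mR/\nu^2)^{1/3}\rfloor .$$

Then $\alpha\le1$, $1/\alpha\asymp\Phi_2$, and

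$$M_0\le M\le m^{1/3},\qquad\frac{\nu M}m\asymp\alpha,\qquad\frac R{mM}\asymp\alpha^2. \tag{5.17}$$

With $K=(M+1,-M)$, define

$$V_j(x)=r_j\Big(2+\cos\frac{2\pi K\cdot x}m\Big),\qquad r_2=\frac R3,\qquad r_1=r_2\,\frac{\sin(2\pi M/m)}{\sin(2\pi(M+1)/m)} .$$

We have $R\lesssim V_j\le R$. The function

$$\sigma(\omega)=r_1\sin(2\pi\omega_1/m)+r_2\sin(2\pi\omega_2/m)$$

vanishes at $K$, which gives $(D_1V_1+D_2V_2)\mathbf 1=0$. Take $S=S^\flat$ if $R\le1$, and $S=S^\sharp$ if $R>1$.

*Case (iii)* In the remaining case $R<M_0^3/m$, so $\Phi_2\asymp m$. Take $S=0$ and use (2.7).

In Cases (i) and (ii), let $\Lambda=\{\omega:0<|\omega|\le M/4\}$. Write $p=\sum\hat p_\omega F_\omega$, and let $p_\Lambda$ be the part of $p$ with frequencies in $\Lambda$. We shall use that multiplication by $P_i-\frac14$ only produces frequency shifts by $(m/2,0)$, $(0,m/2)$ and $(m/2,m/2)$.

*Step 1.* We show that

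$$\|p-p_\Lambda\|\lesssim\sqrt\varepsilon. \tag{5.18}$$

If $S=S^\flat$, then $M/m\asymp\alpha$, and (5.18) follows from (2.5) and (4.12).

Let $S=S^\sharp$. Then $m/(MR)\lesssim1/\alpha$ in both cases. For $\phi=P_3p/\alpha$ we have $S\phi=0$ and $\mathcal N(\phi)\lesssim1$, so $|a|\,\|P_3p\|^2\lesssim\varepsilon$. Since $\|P_ip\|\le\|P_3p\|+2\|\nabla p\|$ for each $i$, we have $\|P_3p\|\gtrsim1$. Hence $|a|\lesssim\varepsilon$ and $|b|\ge1/2$.

Let $p'$ be the part of $p$ with $M/4<|\omega|\le m/8$. On these frequencies $D_1^2+D_2^2$ is invertible, and the vectors $g_j=D_j(D_1^2+D_2^2)^{-1}p'$ satisfy

$$D_1g_1+D_2g_2=p',\qquad\|g_j\|\lesssim m/M .$$

Take $\phi=\sum_{j=1}^2P_jV_j^{-1}g_j$. By (5.16),

$$S\phi=P_0p',\qquad\|\phi\|\lesssim\frac m{MR}\lesssim\frac1\alpha,\qquad\mathcal N(\phi)\lesssim1 .$$

So (4.13) gives $|p^*P_0p'|\lesssim\varepsilon$. The vector $(P_0-\frac14)p'$ has only frequencies $|\omega|\ge3m/8$, and therefore $p^*P_0p'=\frac14\|p'\|^2+O(\varepsilon)$ by (2.5). Thus $\|p'\|\lesssim\sqrt\varepsilon$. The part of $p$ with $|\omega|>m/8$ has norm $O(\varepsilon)$, again by (2.5). This proves (5.18).

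In Case (i) the set $\Lambda$ is empty, so (5.18) is already a contradiction. We continue with Case (ii).

*Step 2.* We determine the action of $S^\flat$ on low frequencies. From (5.16),

$$S^\flat F_\omega=2\imath\sigma(\omega)F_\omega+\frac\imath4\sum_\pm\big(\sigma(\omega)+\sigma(\omega\pm K)\big)F_{\omega\pm K}. \tag{5.19}$$

Put $\lambda(\omega)=M\omega_1+(M+1)\omega_2$ and $s=2\pi r_2/(m(M+1))\asymp\alpha^2$. For $|\omega_1|,|\omega_2|\le3M$, Taylor's formula gives

$$\sigma(\omega)=s\big(\lambda(\omega)+O(M^4/m^2)\big)$$

with an absolute constant. By (5.17), $M^4/m^2\le M_0^{-2}$. We fix $M_0$ so large that the error term has modulus at most $1/2$.

Since $M$ and $M+1$ are coprime, the zeros of $\lambda$ in $\mathbf Z^2$ are exactly the integer multiples of $K$. So for $\omega\in\Lambda$, the number $\lambda(\omega+jK)=\lambda(\omega)$ is a nonzero integer. With $s_\omega=s\lambda(\omega)$ we obtain

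$$|s_\omega|\gtrsim\alpha^2,\qquad\frac12\le\frac{\sigma(\omega+jK)}{s_\omega}\le\frac32\qquad(\omega\in\Lambda,\ -1\le j\le2). \tag{5.20}$$

The frequencies $\omega+jK$ occurring here are pairwise distinct modulo $m$, and $|\omega+jK|\le3M\le m/4$.

*Step 3.* We construct the last test vector. Let $B^\flat=bS^\flat-\imath a\alpha I$. For $\omega\in\Lambda$, put

$$\tau_\omega=|a|\alpha+|b||s_\omega|\gtrsim\alpha^2+|a|\alpha,\qquad \omega'=\begin{cases}\omega,&\text{if }|a|\alpha\ge4|b||s_\omega|,\\ \omega+K,&\text{otherwise,}\end{cases}$$

and let $\mu_\omega=F_\omega^*B^\flat F_{\omega'}$. By (5.19) and (5.20), $|\mu_\omega|\ge|a|\alpha/4$ in the first alternative and $|\mu_\omega|\ge|b||s_\omega|/4$ in the second. In both,

$$|\mu_\omega|\gtrsim\tau_\omega,\qquad\|B^\flat F_{\omega'}\|\lesssim\tau_\omega .$$

Take

$$\phi=\sum_{\omega\in\Lambda}\frac{\hat p_\omega}{\mu_\omega}F_{\omega'},\qquad\text{so that}\qquad\|\phi\|\lesssim\frac1{\alpha^2+|a|\alpha}.$$

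The vectors $B^\flat F_{\omega'}$ have disjoint sets of frequencies, and the only frequency of $B^\flat F_{\omega'}$ in $\Lambda$ is $\omega$. Hence $B^\flat\phi=p_\Lambda+\psi$, with $\|\psi\|\lesssim1$ and $\psi\perp p_\Lambda$. By (5.18),

$$p^*B^\flat\phi=1+O(\sqrt\varepsilon).$$

The vectors $\phi$, $V_j\phi$ and $V_jD_j\phi$ have only frequencies $|\omega|\le3M$. Therefore (5.16) and (5.17) give

$$\|\nabla\phi\|+\|S^\flat\phi\|+\|S^\sharp\phi\|\lesssim\frac{\nu M}m\|\phi\|\lesssim\alpha\|\phi\| .$$

Since $\|\nabla S\phi\|\lesssim\|S\phi\|$, it follows that $\mathcal N(\phi)\lesssim(\alpha^2+|a|\alpha)\|\phi\|\lesssim1$.

Finally, $(S^\sharp-S^\flat)\phi$ has only frequencies $|\omega|\ge m/4$. By (2.5) and (4.12),

$$|p^*(B-B^\flat)\phi|\lesssim\varepsilon\alpha\cdot\alpha\|\phi\|\lesssim\varepsilon .$$

Thus $p^*B\phi=1+O(\sqrt\varepsilon)$, whereas (4.13) gives $|p^*B\phi|\lesssim\varepsilon$. This is the required contradiction. □

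## 6 Optimization of the flow and the iteration parameter

The lower bounds and the examples combine to give the main result.

**Theorem 6.1** *Let $d\ge1$, let $m\ge4$ be even, let $R\ge0$, and let $H$ be any matrix (2.3). Then*

$$\min_{S\in\mathcal F(R)}\ \min_{\alpha>0}\ N(H+S,\alpha)\asymp\Phi_d$$

*and*

$$\Phi_d\lesssim\min_{S\in\mathcal F(R)}\ \min_{\alpha>0}\ N_2(H+S,\alpha)\lesssim\Phi_d\log m,$$

*with constants depending only on $d$, $c_-$ and $c_+$.*

*Proof* The lower bounds are Theorem 3.6. The upper bound on $N$ is (2.7) for $d=1$, Theorem 5.2 for $d=2$, and Theorem 5.1 for $d\ge3$.

For $N_2$ we may assume $R\le m$, since $\mathcal F(m)\subset\mathcal F(R)$ for larger $R$ and the order of $\Phi_d$ no longer changes. The constructions then use either $S=0$, or $\|S\|\lesssim m$ and $\alpha\gtrsim1/m$. The bound follows from (2.6). □

For $d\ge2$ and $m\to\infty$, the optimal $N$ therefore stays bounded if and only if $\liminf R/m>0$. For the semi-convergence factor we obtain the following statement.

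**Corollary 6.2** *Under the assumptions of Theorem 6.1, there are $S\in\mathcal F(R)$ and $\alpha>0$ with $1-\vartheta(T)\gtrsim1/\Phi_d$.*

*Suppose also that the diffusion is constant. Let $\vartheta_\star$ be the infimum of $\vartheta(T)$ over all $\alpha>0$ and all $S\in\mathcal F(R)$ that commute with a nontrivial translation. Then:*

(a) *For $d\ge3$, $\ 1/\Phi_d\lesssim1-\vartheta_\star\lesssim(\log m)/\Phi_d$.*

(b) *For $d\ge2$ and $m\to\infty$, $\vartheta_\star$ stays bounded away from one if $R\ge m$, and tends to one if $R=o(m/\log m)$.*

*Proof* The lower bounds on $1-\vartheta$ follow from (2.6), (2.7) and Theorems 5.1 and 5.2. The flows of Theorem 5.1 have period $m/2$, and the flow of Theorem 5.2 for $R\ge m$ has period $2$. The upper bounds follow from Theorem 3.7 and $1-\vartheta_\star\le1$. □

## 7 Concluding remarks

On even periodic grids, the step count $O(m)$ obtained from [1] has the correct order for all constant flows, for all flows in one dimension, and for all flows with bounded $mR$. Outside these cases the mixing-up effect can change the order, and Theorem 6.1 gives its largest possible size. For $R\le1$, the best gain is of order $(1+mR)^{1/3}$ in the plane and $(1+mR)^{1/2}$ in higher dimensions. For $1<R\le m$, the planar flows $S^\sharp$ gain a further factor $R^{1/3}$. They vary on the scale of the grid, so this further gain is a property of the centered scheme.

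Several questions remain open. The lower bounds valid for all flows concern step counts; we have bounded $\vartheta(T)$ from below only for constant diffusion and flows with a translation symmetry. The proof of Lemma 3.2(a) requires $m$ to be even. Finally, the lower bounds apply to the stationary iteration with a fixed parameter, and we do not know the corresponding optimum for HSS-preconditioned GMRES.
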